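\documentclass{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{definition}{Definition}

\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\one}{\mathbf 1}

\title{Bias Cancellation in Self-Trained Boltzmann Generators\\ via Log-Ratio Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The KLXX Boltzmann generator of Feng, Lai, Qi and Ye trains a normalizing flow on samples that a biased sequential Monte Carlo (SMC) run produces from the flow itself. We ask whether this bias survives in the trained density. In density space the answer is governed by $\kappa=2\vartheta\beta$, where $\vartheta$ is the coefficient of the mixture variation and $\beta$ is the share of pushforward samples in the mixture. If $\kappa\ge1$, the target is the only stationary density, for every batch size, ladder length, and choice of target-invariant kernels. If $\kappa<1$, this statement fails for every target on every ladder of three or more levels. The default KLXX coefficients give exactly $\kappa=1$. We also prove convergence of the Fisher--Rao training dynamics. At the default coefficients, if the quench and temper distribution is at least $c>0$ times the target, the largest importance weight at time $t$ is at most $1+2/(ct)$, whatever its initial value, and it tends to one exponentially fast. No mixing assumption is used. The SMC run can at worst square the mass $n$ of the most underrepresented region, and the log-ratio variation of the pushforward samples restores the difference $n-n^2$.
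\end{abstract}

\section{Introduction}
\label{sec:intro}

Many computations in statistical physics and Bayesian statistics need samples from a density $\pi\propto\exp(-U)$ on $\mathbb R^d$ when only the potential is available. If $U$ has several deep basins, a local Markov chain seldom crosses between them. A Boltzmann generator \citep{noe2019} avoids the crossing by fitting a normalizing flow, whose pushforward density $\nu$ can be both sampled and evaluated. The quality of the fit is recorded by the importance weight $w=\pi/\nu$ and the log-ratio $z=\log w$.

\citet{feng2026} train the flow with the generalized KLXX loss
\begin{equation}
\mathcal L=\E_{y\sim\pi}[z(y)]+\lambda\,\X_\pi+\vartheta\,\X_{\alpha\hat\pi+\beta\bar\nu},
\qquad
\X_\omega=\E_{y,y'\sim\omega}\bigl[|z(y)-z(y')|\bigr],
\label{eq:loss}
\end{equation}
with nonnegative coefficients and $\alpha+\beta=1$. The first term is the forward Kullback--Leibler (KL) divergence, and $\X_\omega$ is a \emph{log-ratio variation}. The quench and temper (QT) distribution $\hat\pi$ is built once, to locate candidate modes. The measure $\bar\nu$ is a copy of $\nu$ that is not differentiated. The default coefficients are $(\lambda,\vartheta,\alpha,\beta)=(1,1,\frac12,\frac12)$.

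The first two terms of \eqref{eq:loss} call for samples from $\pi$. These are replaced by a surrogate, rebuilt at each step by an SMC run that starts from the current $\nu$. The run has a finite batch, and it rejuvenates every intermediate level under $\pi$ in order to avoid spatial derivatives of the flow. With more than one level, it is therefore biased even at infinite batch size. The flow determines the bias of its own training data, which raises the question of this paper: \emph{can a wrong density sustain itself through the biased samples it generates?}

The analysis of \citet{feng2026} leaves this open in three respects. First, their dissipation identity assumes exact target samples. Second, their Theorem~1 bounds the KL error of a stationary density by that of the surrogate, less a correction of at most one. They note that it applies to the self-generated surrogate, but a poor flow with a poorer surrogate satisfies such a bound. Third, they treat two particles of one batch as independent, although resampling couples them.

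We study the loop with the exact law of the finite batch. The relevant parameter is
\begin{equation}
\kappa:=2\vartheta\beta .
\label{eq:kappa}
\end{equation}
It equals $1$ for the default KLXX loss. It equals $0$ for the three reduced losses that \citet{feng2026} test, namely forward KL, $\KL$+$\X_\pi$ and $\KL$+$\X_\pi$+$\X_{\hat\pi}$. Our contributions, all in unconstrained density space, are the following.

\begin{enumerate}
\setlength{\itemsep}{0pt}
\item We prove that for $\kappa\ge1$ the stationary error is zero: the target is the only stationary density (Theorem~\ref{thm:unique}). The kernels need only leave $\pi$ invariant, and nothing is assumed about $\hat\pi$ or the tails of $w$.

\item We show that this threshold is sharp for that class of kernels. For any coefficients with $\kappa<1$ and any target, there are kernels and a choice of $\hat\pi$ for which training stalls with half of the target mass almost absent (Theorem~\ref{thm:sharp}).

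\item We prove explicit rates for $\|w_t\|_\infty\to1$ along the training dynamics (Theorem~\ref{thm:rate}), uniformly in the batch size and the kernels. We also prove that the dynamics is well posed for bounded data (Theorem~\ref{thm:wellposed}).
\end{enumerate}

Section~\ref{sec:construction} defines the training loop and reviews related work. Section~\ref{sec:analysis} explains the mechanism and states the theorems, which are proved in Appendices~\ref{app:sets}--\ref{app:wellposed}. Section~\ref{sec:conclusions} discusses their limits.

\section{Construction of the training loop}
\label{sec:construction}

\subsection{One flow, one self-generated surrogate}

We identify a distribution with its density and write $\mu\langle\varphi\rangle=\int\varphi\,\D\mu$. The probability densities $\pi$ and $\nu$ are positive, and $\hat\pi$ is an arbitrary fixed probability density. We set
\begin{equation*}
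u=\frac{\nu}{\pi}=\frac1w,\qquad \xi=\alpha\hat\pi+\beta\nu .
\end{equation*}
Inequalities between densities hold almost everywhere, and $\|\cdot\|_\infty$ is the essential supremum. The domain may also be a box or a torus.

Fix a batch size $B\ge2$, a ladder length $M\ge1$, and Markov kernels $Q_1,\dots,Q_M$ with $\pi Q_m=\pi$. The surrogate is produced as follows.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(i)] Draw $y_0^1,\dots,y_0^B$ independently from $\nu$.
\item[(ii)] For $m=1,\dots,M$, and independently for each $i$, choose an ancestor $j$ with probability proportional to $w(y_{m-1}^j)^{1/M}$, and draw $y_m^i\sim Q_m(y_{m-1}^j,\cdot)$.
\end{enumerate}
This is Algorithm~3 of \citet{feng2026} when each $Q_m$ is a short run of the Metropolis-adjusted Langevin algorithm (MALA). Let $\tilde\pi_\nu$ be the law of $y_M^1$, and let $\Pi_\nu$ be the law of the pair $(y_M^1,y_M^2)$. The latter is symmetric, with marginals $\tilde\pi_\nu$. Bounding every ancestor probability by one gives
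\begin{equation}
\tilde\pi_\nu\le B^M\,\nu Q_1\cdots Q_M ,
\label{eq:crude}
\end{equation}
and likewise at earlier levels. In particular, every particle has a density.

A training step evaluates the first two terms of \eqref{eq:loss} on the SMC batch and the third on independent draws from $\xi$, and differentiates with the samples held fixed. Perturb $\log\nu$ in the direction $\varphi-\nu\langle\varphi\rangle$, with $\varphi$ bounded. The negative derivative of the empirical loss, averaged over the samples, is
\begin{equation}
v\langle\varphi\rangle=\tilde\pi_\nu\langle\varphi\rangle-\nu\langle\varphi\rangle
+\iint\sigma(x,y)\bigl(\varphi(x)-\varphi(y)\bigr)\,\Lambda_\nu(\D x,\D y),
\qquad
\Lambda_\nu=\lambda\,\Pi_\nu+\vartheta\,\xi\otimes\xi ,
\label{eq:velocity}
\end{equation}
where $\sigma(x,y)=\operatorname{sgn}(w(x)-w(y))$ whenever $w(x)\ne w(y)$. The signed measure $v$ is the negative Fisher--Rao gradient. If $\Pi_\nu$ is replaced by $\tilde\pi_\nu\otimes\tilde\pi_\nu$ and $\sigma=0$ on ties, \eqref{eq:velocity} is the formula of \citet{feng2026}. We allow every subgradient on ties.

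\begin{definition}
A \emph{velocity} at $\nu$ is a signed measure \eqref{eq:velocity} in which $\sigma$ is measurable and antisymmetric, takes values in $[-1,1]$, and equals $\operatorname{sgn}(w(x)-w(y))$ off ties. A positive probability density is \emph{stationary} if zero is a velocity at it. A \emph{trajectory} is a family $(\nu_t)_{t\ge0}$ of positive probability densities such that
\begin{equation}
\nu_t=\nu_0+\int_0^t v_\tau\,\D\tau\quad\text{in }L^1,
\label{eq:flow}
\end{equation}
where $v_\tau$ is a velocity at $\nu_\tau$ for almost every $\tau$.
\end{definition}

The target is always stationary: at $\nu=\pi$ the ancestors are uniform, so $\tilde\pi_\pi=\pi$, and we may take $\sigma=0$. Since $\tilde\pi_\nu$, $\Pi_\nu$ and $\xi$ all move with $\nu$, the trajectories do not descend a fixed loss.

\subsection{Comparison to related works}

Forward KL training on a model's own reweighted samples is known to be biased. \citet{mcnamara2024} document the resulting concentration of mass, and avoid it with a tempered SMC sampler. \citet{naesseth2020} remove the bias with a persistent Markov chain. Both change the sampler, whereas here the biased sampler is kept and the loss compensates for it. Among log-ratio penalties, \citet{schopmans2026} show that a log-dispersion under a fixed reference of full support is minimized only at the target. That statement does not cover a sum with a biased KL term.

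The closest convergence result for flow training is that of \citet{gabrie2022}. In a continuous-time limit where the flow equals the law of the chain at all times, they prove exponential decay of a chi-squared divergence, after a delay set by $\inf\nu_0/\pi$. We follow them in tracking this infimum. Their update is a Markov kernel that preserves $\pi$, so it cannot lower the infimum. The map $\nu\mapsto\tilde\pi_\nu$ can lower it by an arbitrarily large factor, as the example of Appendix~\ref{app:sharp} shows.

A second family iterates the tempered update $\nu\mapsto\nu w^\varepsilon/\nu\langle w^\varepsilon\rangle$, which contracts the forward KL \citep{korba2022}; see \citet{bianchi2024} for a stochastic version and \citet{he2026} for a related fixed-point training scheme. \citet{cherradi2026} add a step that moves samples by a $\pi$-invariant kernel and then applies the old tempered weight, as step~(ii) does. For bounded initial weights and infinitely many particles, they prove that contraction persists when this step is mixed with the plain update in suitably chosen proportions. The loop studied here composes such steps with no such mixing, and its batch is finite.

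Several tools below are standard. Testing a pairwise absolute-value penalty on level sets is familiar from submodular analysis \citep{bach2013}. The particle system with one distinguished lineage is that of conditional SMC \citep{andrieu2010}, and bounded weights have been used to minorize that kernel \citep{andrieu2018}. The existence proof adapts the regularization method for monotone operators \citep{brezis1973}. To our knowledge, the bound of Lemma~\ref{lem:smc} and its match with the log-ratio variation are new.

\section{Analysis of the training loop}
\label{sec:analysis}

\subsection{Principle of bias cancellation}

Consider a superlevel set $T=\{w>s\}$ of the weight, that is, a region which the flow represents worse than the rest of the space. Write
\begin{equation}
p=\pi(T),\qquad n=\nu(T),\qquad q=\tilde\pi_\nu(T),\qquad a=\hat\pi(T).
\label{eq:masses}
\end{equation}
A pair of samples moves mass into $T$ when exactly one of its points lies in $T$, and no pair moves mass out. This gives the first of two set inequalities.

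\begin{lemma}
\label{lem:cut}
For every velocity $v$ at $\nu$ and every superlevel set $T$ of $w$,
\begin{align}
v(T)&=q-n+2\lambda\,\Pi_\nu(T\times T^c)+2\vartheta\,\xi(T)\,\xi(T^c)\label{eq:cut}\\
&\ge(q-n^2)+(\kappa-1)\,n(1-n)+\kappa\alpha\bigl[a(1-n)^2+(1-a)n^2\bigr].\label{eq:cut-bound}
\end{align}
\end{lemma}

The second inequality limits how much mass the SMC run can remove from any set.

\begin{lemma}
\label{lem:smc}
If $\nu\ge\ell\pi$ for some $\ell\ge0$, then for every measurable set $A$,
\begin{equation}
\tilde\pi_\nu(A)\ge\bigl(\ell\,\pi(A)\bigr)^{2-1/M}.
\label{eq:smc}
\end{equation}
\end{lemma}

Appendix~\ref{app:sets} proves both lemmas. Resampling suppresses a lineage when it passes through regions of small weight. Since $\pi\langle1/w\rangle=1$, those regions have little target mass, and kernels that preserve $\pi$ cannot route much target mass through them. The argument does not involve $B$ or any mixing property.

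To see how the lemmas combine, suppose that $w$ attains its maximum $1/\ell$ on a set $T$ of positive mass. Then $n=\ell p$, and \eqref{eq:smc} gives $q\ge n^2$. The forward KL term therefore drains $T$ at a rate of at most $n-n^2$. The mixture variation refills it at a rate of at least $\kappa\,n(1-n)$. These two expressions coincide at $\kappa=1$.

\subsection{Accuracy under the self-generated surrogate}

\begin{theorem}
\label{thm:unique}
Let $\kappa\ge1$. For every $\lambda\ge0$, every $\hat\pi$, every $B\ge2$ and $M\ge1$, and all $\pi$-invariant kernels $Q_1,\dots,Q_M$, the only stationary density is $\pi$.
\end{theorem}

At the default coefficients, neither the finite batch nor the mismatched rejuvenation leaves any error in a stationary density. The next theorem shows that no smaller $\kappa$ gives this guarantee, however large $\lambda$ is.

\begin{theorem}
\label{thm:sharp}
Fix coefficients with $\kappa<1$, a ladder length $M\ge3$, and $n_0>0$. Let $\pi$ be any target and $T$ any set with $\pi(T)=\frac12$. There are a $\pi$-reversible, uniformly ergodic kernel $Q$ and a density $\hat\pi$ with $\log(\hat\pi/\pi)$ bounded such that the following holds. For the kernels
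\begin{equation*}
Q_1=Q_M=Q,\qquad Q_m=Q^2\quad(1<m<M),
\end{equation*}
and every sufficiently large $B$, there is a stationary density $\nu_\star$ with $\nu_\star(T)<n_0$. It is the limit of a nonconstant trajectory.
\end{theorem}

Appendix~\ref{app:stationary} gives both proofs. For $M\ge3$, the condition $2\vartheta\beta\ge1$ is thus necessary and sufficient for the target to be the only stationary density under all choices of $\hat\pi$, batch size and invariant kernels. \citet{feng2026} add the pushforward samples to the mixture to reduce leakage between modes. The theorems identify a second role for them, which neither the target variation nor the QT samples can fill in general.

\begin{remark}
Theorem~\ref{thm:unique} includes MALA, with any step sizes and chain lengths. The kernel of Theorem~\ref{thm:sharp} is not MALA: it jumps between $T$ and $T^c$ with high probability, and its number of steps varies along the ladder. The theorem therefore does not explain the collapses observed by \citet{feng2026} on one-level ladders.
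\end{remark}

\subsection{Convergence of the largest importance weight}

The same two lemmas control the dynamics. Write $w_t=\pi/\nu_t$, and read $1/\infty=0$ and $1/0=\infty$.

\begin{theorem}
\label{thm:rate}
Let $\kappa\ge1$, and suppose that $\hat\pi\ge c\,\pi$ for some $c\ge0$. Set $b=\kappa\alpha c$ and $\delta=\min\{b,1/M\}$. Along every trajectory,
\begin{equation}
\frac1{\|w_t\|_\infty-1}\ge\max\left\{
\frac{e^{(\kappa-1)t}}{\|w_0\|_\infty-1}+b\int_0^te^{(\kappa-1)\tau}\,\D\tau,
\quad e^{3\delta t/4}-1\right\}.
\label{eq:rate}
\end{equation}
In particular, at the default coefficients and for $c,t>0$,
\begin{equation}
\|w_t\|_\infty\le1+\frac{2}{ct}.
\label{eq:default}
\end{equation}
\end{theorem}

Appendix~\ref{app:rate} gives the proof. Taking $c=0$ shows that the largest weight never increases when $\kappa\ge1$. It tends to one exponentially fast if $b>0$, and also if $\kappa>1$ and $w_0$ is bounded.

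A bound on $\|w_t\|_\infty$ controls accuracy and coverage together, since
\begin{equation*}
\KL(\pi\|\nu_t)\le\log\|w_t\|_\infty,\qquad
\frac1{\nu_t\langle w_t^2\rangle}\ge\frac1{\|w_t\|_\infty},\qquad
\nu_t(A)\ge\frac{\pi(A)}{\|w_t\|_\infty}\quad\text{for all }A.
\end{equation*}
The middle quantity is the population effective sample size. Bounded stage weights are also the hypothesis of the $N^{-1/2}$ sampling error bound for the staged generator in Theorem~2 of \citet{feng2026}. Applied at each stage, \eqref{eq:default} derives that hypothesis from the training dynamics.

\begin{remark}
On a torus with a $C^1$ potential, a MALA step has an accepted part with a continuous positive density, so the temper step of QT yields some $c>0$. This constant can be very small in high dimension. For $\kappa>1$ and $b>0$, \eqref{eq:rate} gives $\|w_t\|_\infty\le1+\varepsilon$ once
\begin{equation*}
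t\ge\frac1{\kappa-1}\log\Bigl(1+\frac{\kappa-1}{b\varepsilon}\Bigr).
\end{equation*}
Raising $\vartheta$ above its default thus changes the guaranteed time from order $1/c$ to order $\log(1/c)$.
\end{remark}

\begin{remark}
The forward KL is not a Lyapunov function for the loop, whatever the coefficients. Take disjoint sets $T,L$ of target mass $\varepsilon$. Let $w$ equal $\varepsilon^{-3/4}$ on $T$, $\varepsilon^{7/8}$ on $L$, and a constant $1+o(1)$ elsewhere, and let $\hat\pi=\pi$. With $M=3$, let $Q_2$ be the identity, and let $Q_1=Q_3$ exchange $T$ and $L$ and fix all other points. As $B\to\infty$, the surrogate masses of $T$, $L$ and the rest become proportional to $\varepsilon^{25/12}$, $\varepsilon^{-1/12}$ and $1+o(1)$. As $\varepsilon\to0$ afterwards, $\tilde\pi_\nu\langle w\rangle\to0$ and $\xi\langle|w-1|\rangle\to0$. By \eqref{eq:velocity}, the rate of change $-v\langle w\rangle$ of $\KL(\pi\|\nu)$ then tends to $+1$, while $\KL(\pi\|\nu)$ itself tends to zero.
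\end{remark}

Theorem~\ref{thm:rate} applies to any trajectory. Because the velocity is discontinuous in $\nu$, existence needs a separate argument, given in Appendix~\ref{app:wellposed}.

\begin{theorem}
\label{thm:wellposed}
Suppose that $\log w_0$ and $\hat\pi/\pi$ are bounded. For any coefficients, there is exactly one trajectory starting from $\nu_0$.
\end{theorem}

\section{Conclusions}
\label{sec:conclusions}

A flow trained on its own biased SMC samples can settle on a wrong density. The pushforward part of the mixture variation excludes this when $2\vartheta\beta\ge1$, and the default KLXX loss has the smallest value of $2\vartheta\beta$ for which the guarantee holds over all invariant kernels and ladders. If the QT distribution also dominates a positive multiple of the target, the largest importance weight under that loss converges to one at an explicit rate.

These are statements about the mean gradient in unconstrained density space, in continuous time. They retain the bias and the dependence within a finite SMC batch. They do not account for gradient noise, for the finite pools from which batches are drawn, or for the limited capacity of a parametrized flow. We have not determined the threshold for $M\le2$, or for a single MALA kernel used at every level. In both cases $\kappa\ge1$ is sufficient, and it may not be necessary.

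\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem[Andrieu et~al.(2010)]{andrieu2010}
C.~Andrieu, A.~Doucet, and R.~Holenstein. Particle Markov chain Monte Carlo methods. \emph{J. R. Stat. Soc. B}, 72(3):269--342, 2010.

\bibitem[Andrieu et~al.(2018)]{andrieu2018}
C.~Andrieu, A.~Lee, and M.~Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli}, 24(2):842--872, 2018.

\bibitem[Bach(2013)]{bach2013}
F.~Bach. Learning with submodular functions: A convex optimization perspective. \emph{Found. Trends Mach. Learn.}, 6(2--3), 2013.

\bibitem[Bianchi et~al.(2024)]{bianchi2024}
P.~Bianchi, B.~Delyon, V.~Priser, and F.~Portier. Stochastic mirror descent for nonparametric adaptive importance sampling. arXiv:2409.13272, 2024.

\bibitem[Br\'ezis(1973)]{brezis1973}
H.~Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

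\bibitem[Cherradi et~al.(2026)]{cherradi2026}
A.~Cherradi, Y.~Janati El~Idrissi, A.~Durmus, S.~Le~Corff, Y.~Petetin, and J.~Stoehr. Entropic mirror Monte Carlo. arXiv:2602.03165, 2026.

\bibitem[Feng et~al.(2026)]{feng2026}
Q.~Feng, R.~Lai, D.~Qi, and X.~Ye. Mode coverage in normalizing flow Boltzmann generators via log-ratio variation. arXiv:2609.09473, 2026.

\bibitem[Gabri\'e et~al.(2022)]{gabrie2022}
M.~Gabri\'e, G.~M. Rotskoff, and E.~Vanden-Eijnden. Adaptive Monte Carlo augmented with normalizing flows. \emph{Proc. Natl. Acad. Sci.}, 119(10):e2109420119, 2022.

\bibitem[He et~al.(2026)]{he2026}
J.~He, D.~Blessing, M.~Cheng, Y.~Du, and C.~Domingo-Enrich. Fixed-point neural samplers on discrete spaces. arXiv:2610.01739, 2026.

\bibitem[Korba and Portier(2022)]{korba2022}
A.~Korba and F.~Portier. Adaptive importance sampling meets mirror descent: A bias-variance tradeoff. In \emph{AISTATS}, 2022.

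\bibitem[McNamara et~al.(2024)]{mcnamara2024}
D.~McNamara, J.~Loper, and J.~Regier. Sequential Monte Carlo for inclusive KL minimization in amortized variational inference. arXiv:2403.10610, 2024.

\bibitem[Naesseth et~al.(2020)]{naesseth2020}
C.~A. Naesseth, F.~Lindsten, and D.~Blei. Markovian score climbing: Variational inference with $\KL(p\|q)$. In \emph{NeurIPS}, 2020.

\bibitem[No\'e et~al.(2019)]{noe2019}
F.~No\'e, S.~Olsson, J.~K\"ohler, and H.~Wu. Boltzmann generators: Sampling equilibrium states of many-body systems with deep learning. \emph{Science}, 365(6457):eaaw1147, 2019.

\bibitem[Schopmans et~al.(2026)]{schopmans2026}
H.~Schopmans, C.~von Klitzing, and P.~Friederich. Efficient training of Boltzmann generators using off-policy log-dispersion regularization. arXiv:2602.03729, 2026.

\end{thebibliography}

\appendix

\section{Proof of the two set inequalities}
\label{app:sets}

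Throughout the appendices, $\gamma:=2-1/M$.

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Take $\varphi=\one_T$ in \eqref{eq:velocity}. The integrand vanishes unless exactly one of $x,y$ lies in $T$. In that case there is no tie and the integrand equals one. The symmetry of $\Lambda_\nu$ gives \eqref{eq:cut}. Since $\xi(T)=\alpha a+\beta n$ and $\alpha+\beta=1$,
\begin{align*}
\xi(T)\,\xi(T^c)&=\beta n(1-n)+\alpha a(1-a)+\alpha\beta(a-n)^2\\
&\ge\beta n(1-n)+\alpha\beta\bigl[a(1-a)+(a-n)^2\bigr].
\end{align*}
The last bracket equals $a(1-n)^2+(1-a)n^2$. Insert this in \eqref{eq:cut}, drop the nonnegative term in $\lambda$, and use $-n+\kappa n(1-n)=-n^2+(\kappa-1)n(1-n)$.
\end{proof}

The next lemma bounds the weight collected along a path with marginals $\pi$, on an arbitrary event.

\begin{lemma}
\label{lem:path}
Let $Y_1,\dots,Y_{M-1}$ each have law $\pi$, with any dependence, and let $\mathcal E$ be an event on the same probability space. Then
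\begin{equation*}
\E\Bigl[\one_{\mathcal E}\prod_{m=1}^{M-1}w(Y_m)^{1/M}\Bigr]\ge\Prob(\mathcal E)^\gamma .
\end{equation*}
\end{lemma}

\begin{proof}
We may assume $M\ge2$ and $\Prob(\mathcal E)>0$. Let $\bar u$ be the arithmetic mean of $u(Y_1),\dots,u(Y_{M-1})$. By the inequality of arithmetic and geometric means, the product is at least $\bar u^{-(1-1/M)}$. Since $\E[\bar u]=\pi\langle u\rangle=1$, we have $\E[\bar u\mid\mathcal E]\le1/\Prob(\mathcal E)$. Jensen's inequality gives $\E[\bar u^{-(1-1/M)}\mid\mathcal E]\ge\Prob(\mathcal E)^{1-1/M}$. Multiply by $\Prob(\mathcal E)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smc}]
We may assume $\ell>0$, so that $w\le1/\ell$. Let $\mu_m$ be the common law of the particles at level $m$. The ancestor $j$ is chosen with probability at least $B^{-1}(\ell\,w(y_{m-1}^j))^{1/M}$. Summing over $j$ gives
\begin{equation*}
\mu_m\langle h\rangle\ge\mu_{m-1}\bigl\langle(\ell w)^{1/M}Q_mh\bigr\rangle\qquad\text{for all }h\ge0 .
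\end{equation*}
Let $Y_0\sim\pi$ and $Y_m\sim Q_m(Y_{m-1},\cdot)$, so that every $Y_m$ has law $\pi$. Iterating the last inequality and using $\mu_0=u\pi$, we obtain
\begin{equation*}
\tilde\pi_\nu(A)\ge\ell\;\E\Bigl[u(Y_0)^{1-1/M}\,\one_A(Y_M)\prod_{m=1}^{M-1}w(Y_m)^{1/M}\Bigr].
\end{equation*}
Now use $u(Y_0)\ge\ell$, and apply Lemma~\ref{lem:path} with $\mathcal E=\{Y_M\in A\}$.
\end{proof}

\section{Proof of accuracy under the self-generated surrogate}
\label{app:stationary}

\subsection{Proof of Theorem~\ref{thm:unique}}

Let $\nu$ be stationary. Write $T_s=\{w>s\}$ and $P(s)=\pi(T_s)$, and note that $P(s)\to0$ as $s\to\infty$ because $\nu$ is positive. For $\kappa\ge1$, inequality \eqref{eq:cut-bound} with $v=0$ gives
\begin{equation}
\tilde\pi_\nu(T_s)\le\nu(T_s)^2\le\frac{P(s)^2}{s^2}\qquad\text{for all }s>0 .
\label{eq:necessary}
\end{equation}
We show that \eqref{eq:necessary} forces $\nu=\pi$. Step~1 treats bounded weights. Steps~2--4 exclude unbounded weights.

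\paragraph{Step 1: bounded weights.}
Suppose that $W=\|w\|_\infty<\infty$. For $0<s<W$ we have $P(s)>0$, and Lemma~\ref{lem:smc} with $\ell=1/W$ gives $(P(s)/W)^\gamma\le P(s)^2/s^2$. Hence $s^2\le W^\gamma$. Letting $s\uparrow W$ yields $W\le1$, since $\gamma<2$. Thus $\nu\ge\pi$, and so $\nu=\pi$.

\paragraph{Step 2: the tail $P(s)$ decays polynomially.}
Let $s\ge1$, and suppose that $\Delta:=P(s)-P(2s)>0$. Put $\eta=\Delta/(2M+2)$, and define
\begin{equation*}
h_M=\one_{T_s},\qquad h_{m-1}=Q_mh_m,\qquad H_m=\{h_m\ge(M+1-m)\eta\}.
\end{equation*}
Then $H_M=T_s$ and $h_m\le\one_{H_m}+(M+1-m)\eta$. Applying $Q_m$ to this inequality gives
\begin{equation}
Q_m(y,H_m)\ge\eta\qquad\text{for all }y\in H_{m-1}.
\label{eq:corridor}
\end{equation}
Integrating it against $\pi$ at $m=0$ gives $P(s)=\pi\langle h_0\rangle\le\pi(H_0)+\Delta/2$. Hence the set $H=H_0\cap\{w\le2s\}$ has $\pi(H)\ge\Delta/2$.

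We claim that all $B$ ancestors chosen at level $1$ lie in $H$ with probability at least $s^{-1}(\Delta/(16B))^B$. There are two cases.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item If $\pi(H\cap\{w\le2\})\ge\Delta/4$, then $\nu(H)\ge\Delta/8$. All initial particles lie in $H$ with probability at least $(\Delta/8)^B$.
\item Otherwise $\nu(H\cap\{w>2\})\ge\Delta/(8s)$. Also $\nu(w\le2)\ge\frac12$, because $\nu\langle w\rangle=1$. With probability at least $2^{-(B-1)}\Delta/(8s)$, the first particle therefore lies in $H$ and has the largest weight. It is then chosen by all $B$ descendants with probability at least $B^{-B}$.
\end{itemize}
This proves the claim. Given that event, \eqref{eq:corridor} shows that, with probability at least $\eta^{BM}$, all particles of level $m$ lie in $H_m$ for every $m=1,\dots,M$. The later resampling weights play no role, since all possible ancestors lie in the required set. With $k=B(M+1)$, we obtain $\tilde\pi_\nu(T_s)\ge c_1\Delta^k/s$ for some $c_1>0$ depending only on $B$ and $M$.

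By \eqref{eq:necessary}, it follows that $P(s)-P(2s)\le(c_1s)^{-1/k}$, which also holds when $\Delta=0$. Summing over $s,2s,4s,\dots$ gives a constant $C$ such that
\begin{equation}
P(s)\le Cs^{-1/k}\qquad\text{for all }s\ge1 .
\label{eq:tail}
\end{equation}

\paragraph{Step 3: a truncated form of Lemma~\ref{lem:smc}.}
Let $c_0=\nu(w\ge1)^{B-1}$, which is positive because $\nu\langle w\rangle=1$, and let $\varepsilon_0=c_0/(2MB^M)$. We claim that for $s,s'>0$,
\begin{equation}
P(s')\le\varepsilon_0P(s)\quad\Longrightarrow\quad
\tilde\pi_\nu(T_s)\ge B^{-M}\Bigl(\frac{c_0P(s)}{2s'}\Bigr)^\gamma .
\label{eq:truncated}
\end{equation}
Let $\Prob^*$ be the law of a modified system in which $y_0^1\sim\pi$ and particle $1$ always has ancestor $1$. The other particles start from $\nu$ and follow step~(ii) unchanged. Under $\Prob^*$ every $y_m^1$ has law $\pi$. The original law, restricted to the event that particle $1$ always has ancestor $1$, has the density
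\begin{equation*}
Z=u(y_0^1)\prod_{m=0}^{M-1}\frac{w(y_m^1)^{1/M}}{\sum_jw(y_m^j)^{1/M}}
\end{equation*}
with respect to $\Prob^*$.

Let $\mathcal E_0$ be the event that $w(y_0^j)\ge1$ for all $j\ge2$. It has probability $c_0$ and is independent of the path of particle $1$. Since $\nu\le\pi$ on $\{w\ge1\}$, we have $\Prob^*(\mathcal E_0,\,y_0^i\in A)\le\pi(A)$ for all $i$ and $A$. Bounding ancestor probabilities by one and using invariance gives, by induction,
\begin{equation*}
\Prob^*(\mathcal E_0,\,y_m^i\in A)\le B^m\pi(A).
\end{equation*}
Let $\mathcal E$ be the event that $\mathcal E_0$ holds, $y_M^1\in T_s$, and $w(y_m^i)\le s'$ for all $i$ and all $m<M$. If $P(s')\le\varepsilon_0P(s)$, a union bound gives
\begin{equation*}
\Prob^*(\mathcal E)\ge c_0P(s)-MB^MP(s')\ge\tfrac12c_0P(s).
\end{equation*}
On $\mathcal E$ we have $Z\ge B^{-M}(s')^{-\gamma}\prod_{m=1}^{M-1}w(y_m^1)^{1/M}$. Since $\tilde\pi_\nu(T_s)\ge\E^*[Z\one_{\mathcal E}]$, Lemma~\ref{lem:path} proves \eqref{eq:truncated}.

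\paragraph{Step 4: conclusion.}
Suppose that $w$ is unbounded, so that $P(s)>0$ for all $s$. Choose $\theta>1$ with $\theta\gamma<2$. There are arbitrarily large $s$ with $P(s^\theta)\le\varepsilon_0P(s)$. Otherwise, for some $s_0>1$ and all $j\ge0$, we would have $P(s_0^{\theta^j})\ge\varepsilon_0^jP(s_0)$, whereas \eqref{eq:tail} makes the left side decay doubly exponentially in $j$. For such $s$, combining \eqref{eq:truncated} at $s'=s^\theta$ with \eqref{eq:necessary} gives
\begin{equation*}
s^{2-\theta\gamma}\le B^M(2/c_0)^\gamma P(s)^{2-\gamma}\le B^M(2/c_0)^\gamma .
\end{equation*}
This is false for large $s$. Hence $w$ is bounded, and Step~1 gives $\nu=\pi$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

For $0<n<1$, let $\nu^{(n)}=2\pi\,(n\one_T+(1-n)\one_{T^c})$. Take $\hat\pi=\nu^{(a)}$, with $a\in(0,1)$ chosen below. Call $T$ and $T^c$ the two sides. For $0\le\varepsilon\le\frac12$, let $Q$ change side with probability $1-\varepsilon$, and then draw a fresh point from $\pi$ conditioned on the resulting side. This kernel is $\pi$-reversible. It satisfies $Q(y,\cdot)\ge2\varepsilon\pi$, so it is uniformly ergodic when $\varepsilon>0$.

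Let $\nu=\nu^{(n)}$ with $n<\frac12$. The weight is constant on each side and larger on $T$. Given their sides, the final particles are independent draws from $\pi$ conditioned on those sides. The velocity with $\sigma=0$ on ties is therefore a constant multiple of $\pi$ on each side. Its total mass is zero, so it equals $f(n)\,\partial_n\nu^{(n)}$, where $f(n)=v(T)$. The function $f$ is smooth on $(0,\frac12)$, being a finite sum over the sides and ancestors of the particles. Every solution of $\dot n=f(n)$ that stays in $(0,\frac12)$ thus defines a trajectory.

We have $\Pi_\nu(T\times T^c)\le q$, and $q\ge\varepsilon$ because $Q(y,T)\ge\varepsilon$. Hence \eqref{eq:cut} gives
\begin{equation}
\varepsilon-n\le f(n)\le(1+2\lambda)\,q+2\vartheta\alpha a-(1-\kappa)\,n .
\label{eq:scalar}
\end{equation}
As $B\to\infty$, the law of large numbers, applied one level at a time, shows that the fraction of particles in $T$ follows a deterministic recursion. With $\rho=n/(1-n)$, each resampling multiplies the odds of $T$ by $\rho^{-1/M}$. The resulting limit $q_\infty(n,\varepsilon)$ of $q$ is continuous in $\varepsilon$. At $\varepsilon=0$, the kernel $Q$ inverts the odds and $Q^2$ preserves them, so they evolve as
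\begin{equation*}
\rho\ \xrightarrow{\ \text{resample}\ }\ \rho^{1-1/M}
\ \xrightarrow{\ Q\ }\ \rho^{-(1-1/M)}
\ \xrightarrow{\ M-1\text{ resamplings}\ }\ \rho^{-(2-2/M)}
\ \xrightarrow{\ Q\ }\ \rho^{2-2/M}.
\end{equation*}
For $M\ge3$ this gives $q_\infty(n,0)\le\rho^{4/3}\le(2n)^{4/3}$.

Choose $n_1<\min\{n_0,\frac12\}$ with $(1+2\lambda)(2n_1)^{4/3}<(1-\kappa)n_1$. Then choose $\varepsilon>0$ and $a>0$ so small that
\begin{equation*}
(1+2\lambda)\,q_\infty(n_1,\varepsilon)+2\vartheta\alpha a<(1-\kappa)\,n_1 .
\end{equation*}
By \eqref{eq:scalar}, $f(n_1)<0$ for all large $B$, while $f>0$ on $(0,\varepsilon)$. The solution of $\dot n=f(n)$ starting from $n_1$ therefore decreases to a zero $n_\star\in[\varepsilon,n_1)$ of $f$. The density $\nu_\star=\nu^{(n_\star)}$ has the required properties. \qed

\section{Proof of the convergence of the largest weight}
\label{app:rate}

We prove Theorem~\ref{thm:rate} by comparing $\operatorname{ess\,inf}u_t$ with a scalar differential equation. Its right side is
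\begin{equation}
F(r)=(\kappa-1)\,r(1-r)+b\,(1-r)^2+\delta\,r^2(1-r),\qquad 0\le r\le1,
\label{eq:F}
\end{equation}
extended by $F(r)=F(0)$ for $r<0$. The infimum need not be attained, so we work with the sets $\{u<r\}$, which are superlevel sets of $w$.

\begin{lemma}
\label{lem:drift}
Under the assumptions of Theorem~\ref{thm:rate}, there is a constant $C$, depending only on $\kappa$ and $b$, with the following property. If $\nu\ge\ell\pi$ and $0\le\ell<r\le1$, then every velocity at $\nu$ satisfies
\begin{equation*}
v(T)\ge\pi(T)\bigl(F(r)-C(r-\ell)\bigr),\qquad T=\{u<r\}.
\end{equation*}
\end{lemma}

\begin{proof}
Use the notation \eqref{eq:masses}. From $\hat\pi\ge c\pi$ we get $a\ge cp$ and $1-a\ge c(1-p)$. For $0<x\le1$ we have $x^{-1/M}\ge1+M^{-1}\log(1/x)\ge1+(1-x)/M$. Lemma~\ref{lem:smc} therefore gives $q\ge x^2+x^2(1-x)/M$ at $x=\ell p$, and this is trivially true if $x=0$. By \eqref{eq:cut-bound}, $v(T)\ge\Phi(\ell p,n)$, where
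\begin{equation*}
\Phi(x,n)=x^2-n^2+\frac{x^2(1-x)}M+(\kappa-1)n(1-n)+b\bigl[p(1-n)^2+(1-p)n^2\bigr].
\end{equation*}
This polynomial is Lipschitz on $[0,1]^2$, uniformly in $p$ and $M$. Both $\ell p$ and $n$ lie in $[\ell p,rp]$, so $v(T)\ge\Phi(rp,rp)-Cp(r-\ell)$. Finally, the identity $(1-rp)^2+(1-p)pr^2=(1-p)+p(1-r)^2$ gives
\begin{align*}
\Phi(rp,rp)&=p\Bigl\{(\kappa-1)r(1-rp)+(1-p)\,b+p\Bigl[b(1-r)^2+\frac{r^2(1-rp)}M\Bigr]\Bigr\}\\
&\ge p\,F(r).
\end{align*}
The last step uses $1-rp\ge1-r$, together with $1/M\ge\delta$ and $b\ge b(1-r)^2+\delta r^2(1-r)$.
\end{proof}

\begin{lemma}
\label{lem:barrier}
Let $(\nu_t)$ be a trajectory, let $r_t$ be continuously differentiable, and set $T_t=\{u_t<r_t\}$. Suppose that $u_{t_0}\ge r_{t_0}$, and that $v_t(T_t)\ge\dot r_t\,\pi(T_t)$ for almost every $t\in[t_0,t_1]$. Then $u_t\ge r_t$ on $[t_0,t_1]$. In particular, for any coefficients and any $\ell\ge0$,
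\begin{equation}
u_{t_0}\ge\ell\quad\Longrightarrow\quad u_t\ge e^{-(t-t_0)}\ell\quad\text{for all }t\ge t_0 .
\label{eq:slow}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:flow} and Fubini's theorem, we may take $t\mapsto\nu_t(x)$ absolutely continuous for almost every $x$. The chain rule for the positive part gives
\begin{equation*}
\int(r_t\pi-\nu_t)_+\,\D x=\int_{t_0}^t\bigl(\dot r_\tau\,\pi(T_\tau)-v_\tau(T_\tau)\bigr)\,\D\tau\le0 .
\end{equation*}
For \eqref{eq:slow}, take $r_t=e^{-(t-t_0)}\ell$. Then \eqref{eq:cut} gives $v_t(T_t)\ge-\nu_t(T_t)\ge-r_t\pi(T_t)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Fix $\varepsilon>0$, and let $r_t$ solve $\dot r=F(r)-\varepsilon$ with $r_0=1/\|w_0\|_\infty$. Since $F(1)=0$, we have $r_t\le1$. Let $t_*$ be the supremum of the times up to which $u_t\ge r_t$ holds, and suppose that it is finite. By continuity in $L^1$, the inequality holds at $t_*$.

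For $h>0$, set $\ell=e^{-h}\max\{r_{t_*},0\}$. On $[t_*,t_*+h]$, \eqref{eq:slow} gives $u_t\ge\ell$, and $r_t-\ell\le C'h$ for a constant $C'$. If $r_t\le\ell$, the set $T_t$ is null. Otherwise Lemma~\ref{lem:drift} gives
\begin{equation*}
v_t(T_t)\ge\pi(T_t)\bigl(F(r_t)-CC'h\bigr)\ge\dot r_t\,\pi(T_t),
\end{equation*}
provided that $CC'h\le\varepsilon$. Lemma~\ref{lem:barrier} then extends $u_t\ge r_t$ to $t_*+h$, a contradiction. Letting $\varepsilon\to0$, we conclude that
\begin{equation*}
\frac1{\|w_t\|_\infty}\ge r_t,\qquad\text{where now}\quad\dot r=F(r),\quad r_0=\frac1{\|w_0\|_\infty}.
\end{equation*}

If $r_0=1$, then $r_t\equiv1$ and we are done. Otherwise $0\le r_t<1$, and $1/(\|w_t\|_\infty-1)\ge g_t:=r_t/(1-r_t)$. By \eqref{eq:F},
\begin{equation*}
\dot g=\frac{F(r)}{(1-r)^2}\ge(\kappa-1)\,g+b ,
\end{equation*}
which integrates to the first bound in \eqref{eq:rate}. Also $F(r)\ge\delta(1-r)(1-r+r^2)\ge\frac34\delta(1-r)$. Hence $1-r_t\le e^{-3\delta t/4}$, which gives the second bound. The default coefficients have $\kappa=1$ and $b=c/2$, and \eqref{eq:default} follows.
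\end{proof}

\section{Proof of well-posedness}
\label{app:wellposed}

We prove Theorem~\ref{thm:wellposed}. The velocity is Lipschitz in $u$ at fixed $\sigma$, and its dependence on $\sigma$ is dissipative. All norms below are taken with respect to $\pi$.

\paragraph{Step 1: dependence on the density.}
Let $\Prob_\pi$ be the law of the particle system started from $\pi$, including its ancestor indices $j_m^i$, together with two further independent points $x,x'\sim\pi$. Under $\Prob_\pi$ every particle has law $\pi$. For a positive function $u$ with bounded logarithm, define
\begin{equation*}
L_u=\prod_{i=1}^Bu(y_0^i)\prod_{m=1}^M\prod_{i=1}^B
\frac{B\,u\bigl(y_{m-1}^{j_m^i}\bigr)^{-1/M}}{\sum_ju(y_{m-1}^j)^{-1/M}},
\qquad
K_u=\Bigl(\alpha\frac{\hat\pi}\pi+\beta u\Bigr)(x)\,\Bigl(\alpha\frac{\hat\pi}\pi+\beta u\Bigr)(x').
\end{equation*}
When $\pi\langle u\rangle=1$, $L_u$ is the likelihood ratio of the system started from $\nu=u\pi$. Writing $(y,y')=(y_M^1,y_M^2)$, the velocity \eqref{eq:velocity} is then $v=V(u,\sigma)\,\pi$, where
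\begin{equation*}
V(u,\sigma)=\E_\pi\bigl[L_u\bigl(1+2\lambda\sigma(y,y')\bigr)\bigm|y=\cdot\,\bigr]-u
+2\vartheta\,\E_\pi\bigl[K_u\,\sigma(x,x')\bigm|x=\cdot\,\bigr].
\end{equation*}
On $\mathcal U_R=\{1/R\le u\le R\}$, both $L_u$ and $K_u$ are bounded Lipschitz functions of finitely many values of $u$, each taken at a point of law $\pi$. Conditional expectation contracts $L^p$ norms, so, uniformly in $|\sigma|\le1$,
\begin{equation}
\|V(u,\sigma)-V(u',\sigma)\|_p\le C_R\|u-u'\|_p,\qquad u,u'\in\mathcal U_R,\quad p\in\{2,\infty\}.
\label{eq:lipschitz}
\end{equation}

\paragraph{Step 2: regularized trajectories.}
For $\varepsilon>0$, let $\sigma_u^\varepsilon(x,y)$ be $(u(y)-u(x))/\varepsilon$ clipped to $[-1,1]$. The map $u\mapsto V(u,\sigma_u^\varepsilon)$ is Lipschitz in $L^\infty$ on every $\mathcal U_R$. Hence $\dot u=V(u,\sigma_u^\varepsilon)$ has a local solution $u^\varepsilon$ starting from $u_0$. The antisymmetric terms have mean zero, so the mass $\mathfrak m=\pi\langle u^\varepsilon\rangle$ solves $\dot{\mathfrak m}=\mathfrak m^B-\mathfrak m$ and stays equal to one.

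Two bounds hold both for $u^\varepsilon$ and for every exact trajectory. The first is \eqref{eq:slow}, whose proof needs only $\sigma\ge0$ on $T\times T^c$ for the sets $T=\{u<r\}$. For the second, \eqref{eq:crude} and \eqref{eq:velocity} give
\begin{equation*}
v\le\mathcal K\nu+2\vartheta\hat\pi,\qquad
\mathcal K\nu:=(1+2\lambda)B^M\,\nu Q_1\cdots Q_M+2\vartheta\nu .
\end{equation*}
The operator $\mathcal K$ is positive and bounded on $L^1(\D x)$, and $\mathcal K\pi=C\pi$ for a constant $C$. Iterating the resulting integral inequality yields
\begin{equation*}
u_t\le e^{Ct}\bigl(\|u_0\|_\infty+2\vartheta t\,\|\hat\pi/\pi\|_\infty\bigr).
\end{equation*}
On any interval $[0,t_1]$, all these curves therefore stay in one set $\mathcal U_R$, independent of $\varepsilon$. In particular, $u^\varepsilon$ exists for all time.

\paragraph{Step 3: stability.}
Consider two such curves $u,u'$ with signs $\sigma,\sigma'$ and parameters $\varepsilon,\varepsilon'\ge0$, where zero denotes an exact trajectory. Put $J(x,y)=u(y)-u(x)$, and define $J'$ likewise. Since $\sigma J\ge|J|-\varepsilon$, $\sigma'J'\ge|J'|-\varepsilon'$ and $|\sigma|,|\sigma'|\le1$, we have $(\sigma-\sigma')(J-J')\ge-\varepsilon-\varepsilon'$. Taking $\varphi=u-u'$ in \eqref{eq:velocity} gives
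\begin{equation*}
\pi\bigl\langle(u-u')\bigl(V(u,\sigma)-V(u,\sigma')\bigr)\bigr\rangle
=-\iint(\sigma-\sigma')(J-J')\,\D\Lambda_{u\pi}\le(\lambda+\vartheta)(\varepsilon+\varepsilon').
\end{equation*}
Together with \eqref{eq:lipschitz}, this yields
\begin{equation*}
\frac12\frac{\D}{\D t}\|u-u'\|_2^2\le C_R\|u-u'\|_2^2+(\lambda+\vartheta)(\varepsilon+\varepsilon').
\end{equation*}
By Gr\"onwall's inequality, there is at most one exact trajectory. The same inequality shows that $u^\varepsilon$ converges in $C([0,t_1];L^2)$ as $\varepsilon\to0$. Call the limit $u$; it has unit mass and lies in $\mathcal U_R$.

\paragraph{Step 4: passage to the limit.}
Along a subsequence, $\sigma^\varepsilon_{u^\varepsilon_t}$ converges weak-$*$ in $L^\infty$ of the measure $\D t\otimes(\Pi_\pi+\pi\otimes\pi)$. The limit $\sigma_t$ is antisymmetric and bounded by one. Both spatial marginals of this measure are multiples of $\pi$, so on $\{u_t(x)\ne u_t(y)\}$ the regularized signs converge in measure to
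\begin{equation*}
\operatorname{sgn}\bigl(u_t(y)-u_t(x)\bigr)=\operatorname{sgn}\bigl(w_t(x)-w_t(y)\bigr).
\end{equation*}
After a change on a null set, $\sigma_t$ is therefore admissible in the definition of a velocity. Finally, test the integrated equation for $u^\varepsilon$ against a bounded function. Estimate \eqref{eq:lipschitz} lets us replace $u^\varepsilon$ by $u$ in the first argument of $V$, and the remaining expression is affine and weak-$*$ continuous in $\sigma$. Thus $u_t=u_0+\int_0^tV(u_\tau,\sigma_\tau)\,\D\tau$ on $[0,t_1]$. Since $t_1$ is arbitrary, $\nu_t=u_t\pi$ is a trajectory. \qed

\end{document}
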